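# The Compatibility Spectrum of Communicating Session Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Yoshida's $k$-multiparty compatibility ($k$-MC) checks a system of communicating session automata with every channel bounded by $k$. It implies safety with unbounded channels under two side conditions, one of which forbids races. We ask which sets can be the *spectrum* of a system, i.e., the set of all $k$ for which it is $k$-MC, and answer this for every point-to-point topology. Call a topology *tame* if each of its undirected cycles is a directed cycle with at most one participant that has several outgoing channels. On tame topologies, which include all client–server stars, $k$-MC implies safety and $(k{+}1)$-MC without either side condition. On every other topology, $k$-MC alone does not imply safety, and the spectra are exactly the sets that are context-sensitive in unary, even among safe systems. We also show that the condition on races can be dropped, keeping the other one, exactly when every cycle is directed.

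## 1 Introduction

Communicating automata describe protocols in which finite-state participants exchange messages over FIFO channels. The model is Turing powerful [1], so verification tools usually explore it under a bound. For *communicating session automata* (CSA), Lange and Yoshida [13] introduced a bounded test, *$k$-multiparty compatibility* ($k$-MC), which has since been used to verify Rust and OCaml programs [4, 9].

They prove that a $k$-MC system is safe with unbounded channels, provided that it satisfies two side conditions. *Output bound independence* ($k$-OBI) says that the bound never disables only a part of an internal choice. *Input bound independence* (IBI) says that two messages never race for a receiver. The latter is undecidable in general, and it excludes a server that serves whichever client comes first.

Under these conditions compatibility persists as the bound grows, so one only has to find the least bound. Without them, a system may pass the test for $k=1$ and fail it for $k=2$ [13, Examples 3 and 5]. We ask what the whole set of successful bounds, the *spectrum* of the system, can look like.

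**Example 1.** Participant $\mathtt p$ repeats $\mathtt{pr}!a\cdot\mathtt{pq}!a$, and $\mathtt r$ repeats $\mathtt{pr}?a\cdot\mathtt{rq}!a$. Participant $\mathtt q$ starts in state $0$ and has transitions
$$0\xrightarrow{\mathtt{rq}?a}1,\qquad 1\xrightarrow{\mathtt{rq}?a}0,\qquad 0\xrightarrow{\mathtt{pq}?a}2,\qquad 2\xrightarrow{\mathtt{rq}?a}2,\qquad 2\xrightarrow{\mathtt{pq}?a}2 .$$
Under bound $k$, participant $\mathtt q$ can obtain up to $k+1$ messages from $\mathtt r$ without reading from $\mathtt p$. If $k$ is even, this leaves it in state $1$ and the system is stuck. The system is safe, and it is $k$-MC *exactly when $k$ is odd* (Lemmas 5 and 6).

We show that the possible spectra are determined by the communication topology. A *ring* is a cycle whose channels all point the same way, and a *fork* is a participant with at least two outgoing channels. The table summarises the results for topologies with at least one channel.

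| Topology | Possible spectra | $k$-MC implies safety | $k$-OBI and $k$-MC imply safety |
|---|---|---|---|
| No cycle | $\emptyset$ and all bounds | yes | yes |
| Has cycles, all rings with at most one fork | $\emptyset$ and all $\{k: k\ge K\}$ | yes | yes |
| All cycles are rings, some ring has two forks | all context-sensitive sets | no | yes |
| Some cycle is not a ring | all context-sensitive sets | no | no |

The first two rows show that the existing $k$-MC test is sound for many systems with races. They cover any server whose clients communicate only with it. The last two rows show that these are the only topologies on which both side conditions can be dropped. For instance, some safe system of three CSA is $k$-MC exactly when $k$ is prime.

*Synopsis.* § 2 recalls $k$-MC and states the main theorems. § 3 treats tame topologies, and § 4 gives the constructions for all others. We discuss related work in § 5 and conclude in § 6. The appendices contain the proofs.

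## 2 Session Automata, Spectra, and Topologies

We follow the model of [13]. Fix finitely many *participants* and a finite alphabet. A *channel* is an ordered pair $pq$ of distinct participants. The action $pq!a$ is performed by $p$ and appends $a$ to $pq$. The action $pq?a$ is performed by $q$ and removes $a$ from the head of $pq$.

A CSA for $p$ is a finite deterministic automaton over the actions of $p$ in which every state is *sending* (it has only sends), *receiving* (it has only receptions), or *final* (it has no transition). A *system* $S$ has one CSA per participant. A *configuration* gives a state to each participant and a word to each channel. Initially all channels are empty.

Let $k\in\mathbb N_{>0}\cup\{\infty\}$. A *$k$-run* from a configuration is an executable sequence of actions along which no channel holds more than $k$ letters. An action is *$k$-enabled* if it is a $k$-run on its own. We write $RS_k(S)$ for the set of *$k$-reachable* configurations, i.e., those reached by $k$-runs from the initial one. The subsequence of the actions of $p$ in $\phi$ is $\pi_p(\phi)$. A run *avoids* a set of participants if none of them acts in it.

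**Definition 1 ($k$-MC [13]).** $S$ is *$k$-safe* if the following hold at every $s\in RS_k(S)$.

- **(ER)** If a channel $pq$ has head $a$, then some $k$-run from $s$ ends with $pq?a$.
- **(PG)** If $p$ is in a receiving state, then some $k$-run from $s$ ends with a reception by $p$.

$S$ is *$k$-exhaustive* if, for every $s\in RS_k(S)$, every $p$, and every send $\ell$ leaving the state of $p$ in $s$, some $k$-run from $s$ avoiding $p$ makes $\ell$ $k$-enabled. $S$ is *$k$-MC* if it is $k$-safe and $k$-exhaustive. It is *safe* if it is $\infty$-safe.

Every system is $\infty$-exhaustive, so $\infty$-MC coincides with safety.

$S$ is *$k$-OBI* if, in every $k$-reachable configuration, a participant with one $k$-enabled send has all the sends of its state $k$-enabled. It is *IBI* if no participant has two enabled receptions in an $\infty$-reachable configuration. It is *send* (resp. *receive*) *directed* if each sending (resp. receiving) state uses a single channel. Send directed systems are $k$-OBI for all $k$, and receive directed systems are IBI.

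**Definition 2 (Spectrum).** $\mathrm{Spec}(S)=\{k\in\mathbb N_{>0} : S\text{ is }k\text{-MC}\}$.

A set $X\subseteq\mathbb N_{>0}$ is *context-sensitive* if the language $\{a^k:k\in X\}$ is. Equivalently, a nondeterministic machine recognises $k\in X$ in space $O(k)$ [11]. Nondeterministic linear space is effectively closed under complement [10, 18].

**Definition 3 (Topology).** A *topology* $G$ is a finite set of participants with a set of channels between them. A system is *over* $G$ if it has these participants and uses only these channels. Its alphabet is arbitrary.

A *cycle* is a sequence $v_0,e_1,v_1,\dots,e_L,v_L=v_0$ with $L\ge2$, in which $v_0,\dots,v_{L-1}$ are distinct, the channels $e_i$ are distinct, and $e_i$ joins $v_{i-1}$ and $v_i$ in either direction. It is a *ring* if all its channels point the same way round. A *fork* is a participant with at least two outgoing channels in $G$.

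$G$ is *tame* if every cycle is a ring containing at most one fork. Otherwise it is *wild*.

**Example 2.** Two opposite channels form a ring. If all channels are incident to one participant, these are the only cycles and no other participant is a fork, so the topology is tame. The triangle of Example 1 is wild because it is not a ring. The topology $p'\leftarrow p\rightleftarrows q\rightarrow q'$ is wild because its ring has two forks.

**Theorem 1 (Spectra).** *Let $G$ be a topology with at least one channel. The spectra of the systems over $G$ are exactly:*

1. *$\emptyset$ and $\mathbb N_{>0}$, if $G$ has no cycle;*
2. *$\emptyset$ and the sets $\{k:k\ge K\}$ for $K\ge1$, if $G$ is tame and has a cycle;*
3. *the context-sensitive sets, if $G$ is wild.*

*In the last case, each such set is the spectrum of an effectively constructible safe system.*

**Theorem 2 (Soundness).** *Let $G$ be a topology.*

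1. *$G$ is tame if and only if, for all finite $k$, every $k$-MC system over $G$ is safe.*
2. *Every cycle of $G$ is a ring if and only if, for all finite $k$, every $k$-OBI and $k$-MC system over $G$ is safe.*

**Corollary 1.** *Over a tame topology, a system is $k$-MC for all $k$ if and only if it is $1$-MC. Over any fixed wild topology, being $k$-MC for all $k$ is undecidable, even for systems known to be safe.*

## 3 Bounded Compatibility on Tame Topologies

We write $\phi\sqsubseteq\psi$ if $\pi_p(\phi)$ is a prefix of $\pi_p(\psi)$ for every $p$. The key lemma says that every unbounded run is covered by a bounded one, including the way in which it resolves races.

**Lemma 1 (Covering).** *Let $k$ be finite, and let $S$ be a $k$-exhaustive system over a topology $G$ all of whose cycles are rings. Assume that $G$ is tame or that $S$ is $k$-OBI. For every $s\in RS_k(S)$ and every $\infty$-run $\phi$ from $s$, there is a $k$-run $\psi$ from $s$ with $\phi\sqsubseteq\psi$.*

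Exhaustivity provides a run that unblocks a given send, but the other participants may make different choices in that run from those they make in $\phi$. In [13], bound independence rules this out.

Our proof instead freezes the participants that are stuck, and then any participant that can become blocked on a channel leading to a frozen one. The topology then yields a region in which different choices by the frozen participants are of no help. The only remaining obstruction is a ring of full channels, and exhaustivity requires two forks on such a ring.

**Theorem 3.** *Under the assumptions of Lemma 1, let $k\le n\le\infty$. Then $S$ is $n$-exhaustive, and $S$ is $n$-safe if and only if it is $k$-safe.*

Without cycles, exhaustivity follows from safety.

**Proposition 1.** *A safe system over a topology without cycles is $k$-exhaustive for all $k$.*

## 4 Bounded Compatibility on Wild Topologies

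Both constructions use a cycle that can hold a backlog of at most $C(k)$ letters under bound $k$, for an affine function $C$. The system guesses a backlog $n$ and uses it as the tape of a machine. If the machine accepts, the system insists on raising the backlog to $n+1$. This fails precisely when $n=C(k)$. The main task is to ensure that no other behaviour violates compatibility, including wrong guesses and guesses that are too large.

### 4.1 Delay Automata

**Definition 4 (Delay automaton).** Let $\Gamma$ be an alphabet containing distinct letters $\#$ and $b$, and let $\Gamma'=\Gamma\setminus\{b\}$. A *delay automaton* $\mathcal A$ is a complete deterministic finite automaton over $\Gamma\times\Gamma'$ such that the first track of every accepted word contains $\#$ at least twice. It has initial state $\sigma_0$, transition function $\delta$, and a rejecting sink $\bot$.

A *witness for $n\ge1$* is a word $y=\#\,b^{n-1}z_1\cdots z_h$, with all $z_j\in\Gamma'$, such that $\mathcal A$ accepts $(y_1,z_1)\cdots(y_h,z_h)$. We write $D(\mathcal A)$ for the set of numbers that have a witness.

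Thus $\mathcal A$ compares a word with its own shift by $n$.

**Lemma 2.** *For every context-sensitive $Y\subseteq\{2,3,\dots\}$, one can construct a delay automaton with $D(\mathcal A)=Y$.*

In the constructions below, participants that are not mentioned have no transitions.

### 4.2 Cycles That Are Not Rings

A cycle that is not a ring has a *sink*, both of whose channels on the cycle are incoming, and a *source*, both of whose channels are outgoing. Number the cycle so that $v_0$ is a sink, and call $v_0$ the *checker*. Every other $v_i$ is a *copier* and repeats one of the following loops.

- If it has one incoming and one outgoing channel on the cycle, it receives any letter on the former and sends it on the latter.
- If it is a source, it sends any letter on $e_i$ and then the same letter on $e_{i+1}$.
- If it is a sink, it receives any letter on $e_i$ and then any letter on $e_{i+1}$. If the two differ, it leaves the loop for a state $\mathit{drain}$.

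A state $\mathit{drain}$ loops on every reception from both channels.

Call $e_i$ *forward* if it goes from $v_{i-1}$ to $v_i$. Let $A$ be the number of forward channels, and let $B$ be the number of copiers $v_i$ whose loop starts on $e_i$. Put $C(k)=Ak+B$. We have $A,B\ge1$, since $e_L$ is forward and there is a source.

The checker for $\mathcal A$ starts in $\mathit{init}$ and has the following transitions, for $x\in\Gamma$ and $z\in\Gamma'$:
$$\mathit{init}\xrightarrow{e_1?\#}\mathit{fill},\qquad \mathit{fill}\xrightarrow{e_1?b}\mathit{fill},\qquad \mathit{fill}\xrightarrow{e_L?\#}(\sigma_0,\#),\qquad \sigma\xrightarrow{e_L?x}(\sigma,x),$$
$$(\sigma,x)\xrightarrow{e_1?z}\begin{cases}\mathit{test}&\text{if }\delta(\sigma,(x,z))\text{ is accepting,}\\ \delta(\sigma,(x,z))&\text{otherwise,}\end{cases}\qquad \mathit{test}\xrightarrow{e_1?x}\mathit{drain}.$$
From every state *except* $\mathit{test}$, all other receptions on $e_1$ and $e_L$ lead to $\mathit{drain}$.

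If there are several sources, they may disagree and mislead the checker. A sink that sees the disagreement then drains its channels, which prevents the cycle from getting stuck.

**Proposition 2.** *Let $G$ have a cycle that is not a ring, and let $C$ be as above.*

1. *For every delay automaton $\mathcal A$, the system above is safe and send directed, and its spectrum is $\{k:C(k)\notin D(\mathcal A)\}$.*
2. *For every $K\ge 1$, some unsafe send directed system over $G$ is $k$-MC for all $k\le K$.*

### 4.3 Rings with Two Forks

Suppose now that all cycles are rings, and that a ring with channels $e_i=v_{i-1}v_i$ has two forks $p=v_0$ and $q$. Choose channels $pp'$ and $qq'$ outside the ring. The participants $p'$ and $q'$ are distinct and are not on the ring, since otherwise these channels and a segment of the ring would give a cycle that is not a ring.

We call $p'$ and $q'$ *observers*. Each has one state, which loops on receiving $\#$. A send to an observer is a *tick*.

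Every ring member other than $p$ repeatedly receives a letter and passes it on. In addition, $q$ ticks after passing on each letter. When the letter is $b$, participant $q$ may instead tick at once and return to its receiving state, so that the letter is *dropped*.

Participant $p$ starts in $\mathit{init}$ and has the following transitions, for $x\in\Gamma$ and $z\in\Gamma'$:
$$\mathit{init}\xrightarrow{e_1!\#}\mathit{fill},\qquad\mathit{fill}\xrightarrow{e_1!b}\mathit{fill},\qquad\mathit{fill}\xrightarrow{pp'!\#}\sigma_0,\qquad\sigma\xrightarrow{e_L?x}(\sigma,x)\xrightarrow{e_1!z}[\delta(\sigma,(x,z))],$$
$$[\sigma]\xrightarrow{pp'!\#}\begin{cases}\mathit{test}&\text{if }\sigma\text{ is accepting,}\\ \sigma&\text{otherwise,}\end{cases}\qquad\mathit{test}\xrightarrow{e_1!\#}\bot .$$
For this construction we put $C(k)=Lk+L-1$.

**Proposition 3.** *Let $G$ be a wild topology all of whose cycles are rings, and let $C$ be as above.*

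1. *For every delay automaton $\mathcal A$, the system above is safe and receive directed, and its spectrum is $\{k:C(k)\notin D(\mathcal A)\}$.*
2. *For every $K\ge 1$, some unsafe receive directed system over $G$ is $k$-MC for all $k\le K$.*

## 5 Related Work

*Multiparty compatibility.* The closest work is [13]. Its Theorem 1 proves soundness of $k$-MC on all topologies, assuming $k$-OBI and IBI. The plan of extending an arbitrary execution until it is equivalent to a bounded one comes from that proof. Lemma 1 reaches the same conclusion in the presence of races, by a different argument. The two soundness results are complementary: one restricts the automata and the other restricts the topology. Suresh and Yoshida [17] extend $k$-MC to unreliable communication and show that $k$-safety implies $k$-exhaustivity for directed CSA.

*Slack elasticity.* It is well known that more buffering can introduce errors. Manohar and Martin [14] give conditions under which the slack of a channel can be changed without affecting behaviour. For MPI, Siegel and Avrunin [16] obtain independence from buffering by excluding wildcard receptions, and Vakkalanka et al. [19] detect buffer-dependent errors dynamically. Brodsky et al. [2] study the complexity of buffer allocation for fixed communication patterns. Reasoning about chains of blocked processes is standard for bounded Kahn networks [7, 15]. We are not aware of an earlier characterisation of the sets of correct bounds, or of the topologies on which compatibility is monotone.

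*Topologies of communicating automata.* Topologies have been classified by the decidability of reachability [3, 8, 12]. Proposition 1 is a variant of the fact, used in [8, 12], that executions over acyclic topologies can be scheduled with small buffers. Simulating a machine with a queue, as in Lemma 2, is classical [1]. Our frontier differs from that of reachability: two participants with opposite channels are Turing powerful, yet their topology is tame. Finkel and Lozes [6] show that synchronisability, which compares send traces across bounds, is undecidable in general and decidable on oriented rings.

## 6 Conclusions

We have determined the spectra of CSA over every point-to-point topology, with one bound shared by all channels. On tame topologies, one successful $k$-MC check establishes compatibility under all larger bounds and safety without a bound. On wild topologies, the only constraint on a spectrum is the space needed to perform the check.

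Theorem 2 says where both side conditions can be dropped, and where IBI alone can be dropped. We leave open the exact class of topologies on which $k$-OBI alone can be dropped. It contains the tame topologies and excludes those of Proposition 3. Mixed states and mailbox semantics are also not covered here.

## A Proofs for Section 3 (tame topologies)

Unless stated otherwise, "run" means $k$-run and "enabled" means $k$-enabled. A channel is *full* if it holds $k$ letters. Since $k\ge1$, no channel is both full and empty.

Two channels are in the same *block* if they are equal or lie on a common cycle. We use two standard facts about multigraphs [5]. The incidence graph between participants and blocks is a forest. A block that is neither a single channel nor a cycle contains three internally disjoint paths between two participants.

**Lemma 3.** *If every cycle is a ring, then each participant has at most one outgoing channel in each block.*

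*Proof.* Suppose that there are three internally disjoint paths between two participants. Any two of them form a ring, so they are directed in opposite ways. This cannot hold for all three pairs. Hence every block is a single channel or a ring. ∎

**Proof of Lemma 1.**

**(Owed actions)** Call a run $\psi$ from $s$ *consistent* if, for each $p$, one of $\pi_p(\phi)$ and $\pi_p(\psi)$ is a prefix of the other. Choose a consistent $\psi$ that minimises
$$\sum_p\max\bigl(0,\ |\pi_p(\phi)|-|\pi_p(\psi)|\bigr).$$
Assume by contradiction that this sum is positive. Let $t$ be the configuration reached by $\psi$, and let $U$ be the set of participants that have not completed their part of $\phi$. For $u\in U$, let $\ell_u$ be the next occurrence of an action of $u$ in $\phi$. By determinism, it labels a transition from the state of $u$ in $t$.

With $F=U$, the following hold.

- **(F1)** No run from $t$ avoiding $F$, including the empty run, enables an action $\ell_u$ with $u\in F$.
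- **(F2)** If $u\in F$ and $\ell_u$ is a reception on $vu$, then $u,v\in U$, the channel $vu$ is empty in $t$, and $\ell_v$ precedes $\ell_u$ in $\phi$.

Property (F1) follows from minimality, because moves of participants outside $U$ preserve consistency. For (F2), if $vu$ were non-empty, consistency would make its head the letter expected by $\ell_u$, contradicting (F1). So the send matching $\ell_u$ occurs in $\phi$ but not in $\psi$. Thus $v\in U$, and $\ell_v$ occurs no later than that send.

**(Freezing)** Suppose that a run from $t$ avoiding $F$ reaches a configuration $t'$ in which some $v\notin F$ has a send transition $\ell$ on a full channel ending in $F$. Replace $t$ by $t'$, add $v$ to $F$, and put $\ell_v=\ell$.

Property (F1) persists for the old actions, since the new runs extend the old one. It holds for $\ell_v$, since its channel is not read in runs avoiding $F$. Property (F2) is unaffected. After finitely many repetitions we also have:

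- **(F3)** After any run from $t$ avoiding $F$, no participant outside $F$ has a send transition on a full channel ending in $F$.

For $u\in F$, let $c_u$ be the channel of $\ell_u$. By (F1), if $\ell_u$ is a send then $c_u$ is full in $t$.

**(Choosing a zone)** Delete the members of $F$ from the incidence forest of participants and blocks, and call the remaining components *zones*. A member of $F$ is adjacent to at most one block of each zone. Contracting every zone to a single node therefore gives a forest on $F$ and the zones.

We walk in this forest, starting from any member of $F$. From $u\in F$, go to the zone containing $c_u$. From a zone $Z$, go to an adjacent $u'\in F$ with $c_{u'}\notin Z$, if there is one. This walk never returns along the edge it has just used, so it stops at some zone $Z$.

Let $F_Z\ne\emptyset$ be the set of members of $F$ adjacent to $Z$, and let $N$ be the set of participants in $Z$. Then:

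- $c_u\in Z$ for all $u\in F_Z$;
- each $u\in F_Z$ has at most one outgoing channel in $Z$, by Lemma 3;
- every channel incident to $N$ is in $Z$, and every channel in $Z$ has both ends in $N\cup F_Z$.

We claim that $\ell_u$ is a send for every $u\in F_Z$. Otherwise, choose $u\in F_Z$ such that $\ell_u$ is a reception that is earliest in $\phi$, and write $c_u=vu$. Then $v\in F_Z$. By (F2), $\ell_v$ precedes $\ell_u$, so it is a send. Hence $c_v$ is the only outgoing channel of $v$ in $Z$, namely $vu$. This channel is then both full and empty, a contradiction.

Thus, for each $u\in F_Z$, the channel $c_u$ is full and is the only outgoing channel of $u$ in $Z$. There are two cases.

**(Case 1: some $c_u$ with $u\in F_Z$ ends in $N$)** By $k$-exhaustivity, some run from $t$ enables $\ell_u$, so it contains a reception on $c_u$. Let $\chi$ be its shortest prefix that ends with a reception on a channel from $F$ to $N$. Every such channel is $c_v$ for some $v\in F_Z$, and is full in $t$. Therefore $\chi$ contains no send from $F$ to $N$.

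Let $\chi'$ be the subsequence of $\chi$ performed by $N$. We show by induction on its prefixes that $\chi'$ is a run from $t$. Along $\chi$, only actions of $N$ change the states of $N$ or the contents of channels ending in $N$. These data therefore agree at corresponding points of $\chi$ and $\chi'$. Hence receptions by $N$ and sends within $N$ remain enabled. Any other action of $\chi'$ is a send from $N$ to $F$, and it is enabled by (F3).

So $\chi'$ is a run avoiding $F$ after which some $c_v$ with $v\in F_Z$ is not full. It enables $\ell_v$, contradicting (F1).

**(Case 2: every $c_u$ with $u\in F_Z$ ends in $F_Z$)** Following these channels, we find a ring $R$ whose channels are all full and whose members are all in sending states. Let $u$ be a fork of $R$ if there is one, and any member of $R$ otherwise.

By $k$-exhaustivity, some run from $t$ avoiding $u$ enables $\ell_u$. The successor of $u$ on $R$ acts in this run. Consider the first action in it by a member $v$ of $R$, and note that $v\ne u$. At that point $v$ is in a sending state and $c_v$ is still full, so the action is a send on another channel.

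Hence $v$ is a fork, and by the choice of $u$ the ring has two forks, so $G$ is not tame. Moreover, $v$ has an enabled send while $\ell_v$ is disabled, so $S$ is not $k$-OBI. This contradicts the assumption. ∎

Let $\psi\setminus\phi$ be obtained from $\psi$ by deleting, for each $p$, the first $|\pi_p(\phi)|$ actions of $p$, or all of them if there are fewer.

**Lemma 4.** *Let $\phi$ and $\psi$ be $n$-runs from $s$ with $\phi\sqsubseteq\psi$. Then $\phi\cdot(\psi\setminus\phi)$ is an $n$-run from $s$ that ends in the same configuration as $\psi$.*

*Proof.* Let $\psi_0$ be a prefix of $\psi$. In $\phi\cdot(\psi_0\setminus\phi)$, each $p$ performs the longer of $\pi_p(\phi)$ and $\pi_p(\psi_0)$, which is a prefix of $\pi_p(\psi)$.

Fix a channel and count its contents in $s$ as sent. Let $m,r$ be the numbers of letters sent and received on it in $\phi$, and let $m_0,r_0$ be those in $\psi_0$. Then
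$$0\le\max(m,m_0)-\max(r,r_0)\le\max(m-r,\ m_0-r_0)\le n .$$
So no channel is read when empty, and none exceeds $n$. The letters match because the words sent and received are prefixes of those in $\psi$. The final configurations agree because all projections agree. ∎

**Proof of Theorem 3.** Let $s\in RS_n(S)$ be reached by the $n$-run $\phi$.

**(Exhaustivity)** Let $\ell$ be a send leaving the state of $p$ in $s$. Lemma 1 gives a $k$-run $\psi$ from the initial configuration with $\phi\cdot\ell\sqsubseteq\psi$. By Lemma 4, $\psi\setminus\phi$ is an $n$-run from $s$. Its first action by $p$ is $\ell$, as required.

**($k$-safe implies $n$-safe)** Lemmas 1 and 4 give an $n$-run from $s$ to some $t\in RS_k(S)$. A letter at the head of a channel in $s$ is either received in this run or still at the head in $t$. A participant that is receiving in $s$ either receives in this run or is in the same state in $t$. In the second alternatives, $k$-safety at $t$ supplies the reception.

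**($n$-safe implies $k$-safe)** If $s\in RS_k(S)$, then $n$-safety gives an $n$-run from $s$ ending with the required reception. By Lemma 1, some $k$-run from $s$ contains that reception. ∎

**Proof of Proposition 1.** Let $s\in RS_k(S)$, and let $\ell$ be a send leaving the state of $p$ in $s$. Perform $\ell$ with unbounded channels, and then repeatedly apply (ER) to the oldest pending letter. This gives a finite or infinite $\infty$-run $\phi$ from $s$ in which every letter is received. We consider only $k$-runs from $s$ in which each participant follows its projection of $\phi$.

If $c$ joins $u$ and $v$, the *far side* of $c$ from $u$ is the component of $v$ once $c$ is deleted. It does not contain $u$. We claim that, after any such run, if the next action of $u$ is on $c$, then moves on the far side can enable it. The proof is by induction on the size of the far side.

Suppose that the action is disabled. Then either $c$ is full and $u$ sends on it, or $c$ is empty and $u$ receives on it. In both cases $v$ has a further action on $c$ in $\phi$. The finitely many actions that $v$ must perform first are on other channels. The far sides of those channels from $v$ are strictly contained in that of $c$, so these actions can be performed by induction. Then $v$ can act on $c$, which enables the action of $u$.

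Applying the claim to $p$ at $s$ proves $k$-exhaustivity. ∎

## B Proofs for Section 4 (wild topologies)

**Proof of Lemma 2.** By tape compression, there is a nondeterministic machine which, started on $n-1$ blank cells with marked ends and never leaving them, accepts if and only if $n\in Y$. Encode its configurations by words of $\#\Delta^{n-1}$, where $\#,b\notin\Delta$, and let $\Gamma=\Delta\cup\{\#,b\}$.

Let $T$ consist of the pairs $(u,v)$ of words of equal length such that either $u\in\#b^+$ and $v$ is the initial configuration, or $u$ is a configuration and $v$ is a successor of it. Let $T_f\subseteq T$ consist of the pairs in which $v$ is accepting. Read letter by letter on two tracks, both sets are regular. Let $\mathcal A$ recognise $T^*\,T_f\,(\#,\#)$. The first track of an accepted word contains $\#$ at least twice.

Suppose that a witness for $n$ yields the accepted word $(u_1,v_1)\cdots(u_m,v_m)(\#,\#)$. Then $u_1\cdots u_m\#$ is a prefix of $\#b^{n-1}v_1\cdots v_m\#$. Splitting both words at the letters $\#$ gives $u_1=\#b^{n-1}$ and $u_{i+1}=v_i$. So $v_1,\dots,v_m$ is an accepting computation on $n-1$ cells. Conversely, such a computation gives the witness $\#b^{n-1}v_1\cdots v_m\#$. ∎

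### B.1 Proofs for Section 4.2

Call a state *receptive* if it can receive every letter on both channels of its participant. Call a state of the checker *strict* if it can receive every letter on $e_1$, has no other transition, and has only receptive successors. We allow any checker whose states are all receptive or strict. This covers Example 1. It also covers the checker for $\mathcal A$, whose only strict state is $\mathit{test}$.

A participant on the cycle that is not receptive has a single *current channel*. It is *blocked* if it cannot act on that channel. This happens exactly when it would send and the channel is full, or when it would receive and the channel is empty. By construction:

(∗) After acting on its current channel, a participant is receptive or has its other channel as current channel.

A *gridlock* is a configuration in which each $v_i$, for $0\le i<L$, is blocked on $e_{i+1}$.

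**Lemma 5.** *For $k\le\infty$, the system is $k$-MC if and only if no gridlock is $k$-reachable. In particular, it is safe.*

*Proof.* In a gridlock nothing is enabled, so (PG) fails for the checker.

Suppose that no gridlock is $k$-reachable. We show that any blocked participant $u_0$ can be unblocked by a run avoiding it. Go round the cycle starting with its current channel, and write $u_0,f_1,u_1,f_2,\dots$ for what is met.

There is a least $j$ with $1\le j<L$ such that $u_j$ is not blocked on $f_{j+1}$. Otherwise all participants would be blocked in the same direction. Since the checker can only be blocked on $e_1$, this would be a gridlock.

By (∗), after at most one action on $f_{j+1}$, participant $u_j$ is receptive or has current channel $f_j$. As $u_{j-1}$ is blocked on $f_j$, participant $u_j$ can now act on $f_j$, which unblocks $u_{j-1}$. If $j>1$, then $u_{j-1}$ acts on $f_j$ and then on $f_{j-1}$. We continue in this way until $u_1$ acts on $f_1$.

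This proves $k$-exhaustivity. Together with (∗), it also shows that the receiver of a non-empty channel can eventually receive on it, which is (ER). Likewise, the sender of any channel can eventually send on it. A receiving participant accepts every letter on some channel, so (PG) follows.

For $k=\infty$, a source is never blocked, so there is no gridlock. ∎

The *lag* $\lambda$ of a run from the initial configuration is the number of receptions by the checker on $e_1$ minus the number on $e_L$.

**Lemma 6.** *Let $k$ be finite, and consider a $k$-run from the initial configuration in which no copier reaches $\mathit{drain}$. Then $\lambda\le C(k)$, with equality if and only if each copier $v_i$ is blocked on $e_{i+1}$ and $e_1$ is empty. In that case, if the checker has received $h$ letters on $e_L$, they are the first $h$ letters it has received on $e_1$.*

*Proof.* Let $\alpha_i$ and $\beta_{i-1}$ count the actions on $e_i$ by $v_i$ and by $v_{i-1}$, respectively. Put $d_i=\beta_{i-1}-\alpha_i$ and $g_i=\alpha_i-\beta_i$. Then
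$$\lambda=\beta_0-\alpha_L=\sum_{i=1}^{L}d_i+\sum_{i=1}^{L-1}g_i .\tag{1}$$

The term $d_i$ ranges over $[0,k]$ if $e_i$ is forward, and over $[-k,0]$ otherwise. It is maximal exactly when the contents of $e_i$ prevent $v_{i-1}$ from acting on it. It is minimal exactly when they prevent $v_i$ from acting on it.

The term $g_i$ ranges over $\{0,1\}$ if the loop of $v_i$ starts on $e_i$, and over $\{-1,0\}$ otherwise. It is maximal exactly when the current channel of $v_i$ is $e_{i+1}$.

The maxima add up to $C(k)$, which proves the first claim.

All the maxima are non-negative. So, in the case of equality, every $\alpha_i$ and $\beta_i$ is at least $\alpha_L=h$. A copier that has not reached $\mathit{drain}$ has handled the same first $\min(\alpha_i,\beta_i)$ letters on its two channels. Hence the first $h$ letters agree on all channels. ∎

**Proof of Proposition 2.**

**(1)** The system is send directed by construction and safe by Lemma 5. It remains to show that a gridlock is $k$-reachable if and only if $C(k)\in D(\mathcal A)$.

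In a gridlock, the checker is in $\mathit{test}$ and no copier is in $\mathit{drain}$. The checker has received some word $y=\#b^{n-1}z_1\cdots z_h$ on $e_1$ and some word $x_1\cdots x_h$ on $e_L$, and $\mathcal A$ accepts $(x_1,z_1)\cdots(x_h,z_h)$. Lemma 6 gives $n=\lambda=C(k)$ and $x_j=y_j$ for $j\le h$. So $y$ is a witness for $C(k)$.

Conversely, let $y$ be a shortest witness for $n=C(k)$. Let every source emit $y\#\#\cdots$. Let the checker read $n$ letters on $e_1$, then alternate between $e_L$ and $e_1$, and stop at $\mathit{test}$. All channels carry the same word, so nobody reaches $\mathit{drain}$. Take a maximal $k$-run of this kind. It is finite, because the checker makes finitely many moves and the terms of (1) are bounded.

Suppose that the checker has not reached $\mathit{test}$. Then every participant is prevented from acting on its next channel. No two are prevented on the same channel, so they all wait in the same direction round the cycle.

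- If the checker waits on $e_1$, all terms of (1) are maximal and $\lambda=n$. But it reads $e_1$ only when $\lambda<n$.
- If it waits on $e_L$, all terms are minimal and $\lambda\le0$. But it reads $e_L$ only when $\lambda=n$.

So the checker reaches $\mathit{test}$, with $\lambda=C(k)$. By Lemma 6, this is a gridlock.

**(2)** Use the same copiers over the alphabet $\{a\}$, so that none of them reaches $\mathit{drain}$. Let $M=C(K)+1$. Give the checker the states $0,\dots,M$ and $\mathit{drain}$, with $0$ initial and $M$ final. For $i<M$, its transitions are $i\xrightarrow{e_1?a}i+1$ and $i\xrightarrow{e_L?a}\mathit{drain}$.

Consider the variant in which $M$ is replaced by $\mathit{drain}$. It has no strict state, so it is $k$-MC by Lemma 5. For $k\le K$, Lemma 6 shows that the modified transition is never taken, as it would give $\lambda=M>C(k)$. The two systems then have the same $k$-runs and configurations, so the original is also $k$-MC.

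With unbounded channels, follow $e_1$ backwards to a source. That source can deliver $M+1$ letters to $e_1$. The checker can receive $M$ of them and become final, so (ER) fails. ∎

### B.2 Proofs for Section 4.3

A state of a ring member is *writing* if it has a send on the ring. A writing state is *open* if it also has a tick. The open states are $\mathit{fill}$ and the state in which $q$ holds $b$.

The *tokens* are the letters that are in ring channels or are held by one of $v_1,\dots,v_{L-1}$. Let $\tau$ be their number. Only $p$ creates tokens, and tokens keep their order. Under a finite bound $k$ we have $\tau\le C(k)$. Equality holds exactly when all ring channels are full and $v_1,\dots,v_{L-1}$ are all writing. A *jam* is a configuration with $\tau=C(k)$ in which $p$ is also writing.

**Lemma 7.** *Let $k$ be finite.*

1. *A configuration with $p$ in $\mathit{test}$ and $\tau=n$ is $k$-reachable if and only if $n\in D(\mathcal A)$ and $n\le C(k)$.*
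2. *In a $k$-reachable jam, either $p$ is in $\mathit{test}$, or both $p$ and $q$ are in open states.*

*Proof.* **(1)** The state $\mathit{test}$ is visited at most once, since it leads to $\bot$. On reaching it, $p$ has sent some word $\#b^mz_1\cdots z_h$ on the ring and has received $h$ letters. Two of these letters are $\#$, so $p$ has received $z_1$. Hence every $b$ has been dropped or received by $p$.

Let $n-1$ be the number of letters $b$ that $p$ has received, and put $y=\#b^{n-1}z_1\cdots z_h$. Then $p$ has received $y_1\cdots y_h$, and the tokens are the remaining $n$ letters of $y$. So $y$ is a witness for $n=\tau\le C(k)$.

Conversely, let $y$ be a shortest witness for $n\le C(k)$. Let $p$ send $y$ and stop at $\mathit{test}$, let $q$ drop nothing, and take a maximal $k$-run of this kind. It is finite. Observers can always receive, so at the end nobody is waiting to tick.

Suppose that $p$ has not reached $\mathit{test}$. Then every ring member is prevented from acting on a ring channel, and no two on the same one. So either $p$ is about to write and $\tau=C(k)$, or $p$ is about to receive and $\tau=0$. But in this run $p$ writes only when $\tau<n$, and receives only when $\tau=n$. Hence $p$ reaches $\mathit{test}$, with $\tau=n$.

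**(2)** In $\mathit{init}$ we have $\tau=0$. In a state $(\sigma,x)$, participant $p$ has just removed a token, so $\tau<C(k)$. This leaves $\mathit{test}$ and $\mathit{fill}$.

In $\mathit{fill}$, the tokens are one $\#$ followed by letters $b$. In a jam $e_L$ is non-empty, so the $\#$ is at its head. Hence $q$ holds $b$, and both $p$ and $q$ are open. ∎

**Lemma 8.** *For finite $k$, the system is $k$-exhaustive if and only if $C(k)\notin D(\mathcal A)$.*

*Proof.* If $C(k)\in D(\mathcal A)$, Lemma 7 gives a reachable jam with $p$ in $\mathit{test}$. There, all ring members other than $q$ have only sends on full ring channels. So no run avoiding $q$ enables the ring send of $q$.

Conversely, suppose that exhaustivity fails. A tick can always be enabled by its observer. So some ring member $u_0$ has a ring send that no run avoiding $u_0$ enables. Let $u_1,\dots,u_{L-1}$ be the following ring members, in order.

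We treat $i=1,\dots,L-1$ in turn. At stage $i$, the participants $u_0,\dots,u_{i-1}$ are writing and their ring channels are full. Moreover, $u_i$ does not receive in any run avoiding them. This holds for $i=1$.

At stage $i$, let $u_i$ move as follows. If its state has a tick, it takes that tick, with the help of its observer. If it is in a writing state that is not open, it performs a ring send, provided that some run avoiding $u_0,\dots,u_i$ enables one.

At most three such moves would bring $u_i$ to a receiving state. It could then receive, which is excluded. So $u_i$ halts in a writing state that is not open, and no run avoiding $u_0,\dots,u_i$ enables its ring sends. Its ring channel is therefore full and is not read in such runs. This is the condition for the next stage.

After the last stage we have a reachable jam in which only $u_0$ can be open. By Lemma 7, $p$ is in $\mathit{test}$ and $C(k)\in D(\mathcal A)$. ∎

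**Lemma 9.** *For $k\le\infty$, if the system is $k$-exhaustive then it is $k$-safe.*

*Proof.* **(ER)** Observers can always receive. By exhaustivity, a ring member can reach a receiving state with at most three sends, and it accepts every letter there.

**(PG)** Whenever $p$ is receiving, there is a token other than $b$. Indeed, $p$ starts by sending $\#$, it replaces each token it receives by a letter of $\Gamma'$, and only letters $b$ are dropped.

Suppose that a ring member $u$ is receiving and that no run lets it receive. Then its incoming channel is empty after every run. By exhaustivity, its predecessor is never in a writing state. So the predecessor can be brought to a receiving state, by a tick if necessary. It never receives afterwards, since every reception leads to a writing state.

Repeating this argument round the ring, we reach a configuration in which all ring members are receiving and $\tau=0$. This contradicts the previous observation. So (PG) holds for ring members.

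Consequently, $p$ and $q$ can always continue, and by exhaustivity they can choose their sends. From any of their states they can therefore reach a tick. This gives (PG) for the observers. ∎

**Proof of Proposition 3.**

**(1)** Each participant receives on at most one channel, so the system is receive directed. It is safe by Lemma 9 with $k=\infty$. Its spectrum is given by Lemmas 8 and 9.

**(2)** By Lemma 2, take $\mathcal A$ with $D(\mathcal A)=\{C(K)+1\}$. Make $\mathit{test}$ a final state. For $k\le K$, this state is not $k$-reachable by Lemma 7, so the system is $k$-MC by (1). For $k=K+1$ it is reachable. From there, $p'$ can empty its channel and then waits forever, so the system is not safe. ∎

## C Proofs for Section 2 (main theorems)

**Proof of Theorem 1.**

**(Tame topologies)** By Theorem 3, every spectrum is upward closed. Suppose that $G$ has no cycle and that $\mathrm{Spec}(S)\neq\emptyset$. Then $S$ is safe by Theorem 3, hence $1$-exhaustive by Proposition 1. It is then $1$-safe by Theorem 3 with $k=1$ and $n=\infty$. So $\mathrm{Spec}(S)=\mathbb N_{>0}$.

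All the listed sets occur. A system with no transitions has spectrum $\mathbb N_{>0}$. A system whose only transition is a reception from an initial state has spectrum $\emptyset$.

If $G$ has a ring, let each member send $K$ copies of a letter to its successor, receive $K$ copies from its predecessor, and stop. For $k<K$, all members can fill their channels, after which nobody can move. For $k\ge K$, no send is ever blocked and every run can be completed. The spectrum is $\{k:k\ge K\}$.

**(Upper bound)** Fix any system $S$. A configuration with at most $k$ letters per channel has size $O(k)$. So reachability by $k$-runs, possibly avoiding a participant, is in nondeterministic space $O(k)$. By [10, 18], so is non-reachability.

To verify that $S$ is $k$-MC, enumerate all these configurations. For each one, verify either that it is not $k$-reachable or that the runs required by Definition 1 exist. Hence $\mathrm{Spec}(S)$ is context-sensitive.

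**(Wild topologies)** One of Propositions 2 and 3 applies to $G$. In both, $C$ is an increasing affine function with $C(1)\ge2$. Given a context-sensitive set $X$, put $Y=\{C(k):k\in\mathbb N_{>0}\setminus X\}$. By closure under complement, $Y$ is context-sensitive.

Lemma 2 gives $\mathcal A$ with $D(\mathcal A)=Y$. The relevant proposition gives a safe system with spectrum $\{k:C(k)\notin Y\}=X$. Every step is effective. ∎

**Proof of Theorem 2.** Both soundness statements follow from Theorem 3 with $n=\infty$. If $G$ is wild, Proposition 2(2) or 3(2) gives an unsafe $1$-MC system. If $G$ has a cycle that is not a ring, the system of Proposition 2(2) is send directed, and hence also $1$-OBI. ∎

**Proof of Corollary 1.** Over a tame topology, spectra are upward closed. For a wild topology, take a Turing machine, and let $X$ be the set of those $k$ such that it does not halt within $k$ steps on the empty input. This set is effectively context-sensitive. The safe system given by Theorem 1 for $X$ is $k$-MC for all $k$ exactly when the machine never halts. ∎
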